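# Optimality theory of the quadratic assignment procedure for dyadic regression with exchangeable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple regression quadratic assignment procedure (MRQAP) tests a coefficient in a regression of one network on others by relabeling the $n$ units. Shi and Ding showed how to make it asymptotically valid. We determine how powerful it can be in the dyadic linear model whose errors form an exchangeable array of unknown law, independent of the regressors. This model has two Fisher informations, one per unit and one per dyad. Suppose that both are finite, the errors have finite variance, the number of regressors is fixed, and no unit dominates the design. We derive the power envelope for an analyst who knows the error law. We then construct an MRQAP that attains it without knowing the law and is finite-sample exact even with correlated regressors. No smoothness, rank or non-degeneracy condition is imposed on the latent structure. With unit fixed effects, only the dyad information must be finite, and the test matches an oracle who also observes the latent features. For non-additive kernel regressors, it detects coefficients of order $n^{-1}$, where the existing MRQAP theory works at $n^{-1/2}$. For one regressor without fixed effects, the condition on the unit information can be dropped if and only if the regressor is asymptotically degenerate. Under fourth moments, a safeguard retains pointwise validity under the weak null hypothesis with no asymptotic loss of power.

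## 1 Introduction to the power problem for QAP

The quadratic assignment procedure (QAP) asks whether two networks on the same units are related. It relabels the units of one network at random and compares the observed statistic with the relabeled ones (Mantel, 1967; Hubert and Schultz, 1976). Krackhardt (1988) extended it to multiple regression, and Dekker et al. (2007) compared ways of handling controls that are correlated with the tested network. Shi and Ding (2024) supplied the asymptotic theory. Their studentized MRQAP is exact under a strong null hypothesis of independence and, for non-degenerate kernels, asymptotically valid under the weak null hypothesis of a zero coefficient.

Less is known about power. Guo, Toulis and Wang (2026) give a finite-sample valid, possibly conservative, test for two-way arrays. With finite variances, they prove consistency beyond the rate $n^{-1/2}$ under additive random effects, and beyond $n^{-1}$ under independent errors. Dekker and Krause (2026) report large simulated power gains from modeling actor effects in Poisson MRQAP. Marrs et al. (2023) study least squares under exchangeable errors, and Hoff (2005) fits parametric latent structures. In panel data, Bai (2009) removes finitely many strong factors, and Freeman and Weidner (2023) remove smooth interactions. Unlike us, these two papers allow the latent features to be correlated with the regressors.

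Two questions remain. First, which statistic should be permuted? For independent observations, one can do asymptotically as well as if the error density were known (Hájek, 1962; Stone, 1975; Bickel, 1982). In a network, the unknown law includes an arbitrary function of unobserved unit features, and only one network is observed. We know of no published power envelope in this generality. Second, must exactness cost power? The exactness result of Shi and Ding needs the tested network to be independent of the controls, whereas correlation between them is the usual reason to use MRQAP.

We answer both questions for errors independent of the regressors. First, we identify two Fisher informations of an exchangeable array. Under finite variance, finite information and vanishing unit leverage, we prove local asymptotic normality (Theorem 3.1). Second, we construct an MRQAP that is exact under exchangeability alone (Theorem 4.1) and attains the envelope under the conditions just listed (Theorem 4.2). Third, for one regressor, we characterize the designs for which adaptation is possible without finite unit information (Theorem 4.3). Fourth, we show that pointwise validity under the weak null can be retained, and that in the non-degenerate case uniform validity cannot (Section 5).

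Several ingredients are borrowed. Removing nuisance coefficients through permuted copies of the design is the idea behind Lei and Bickel (2021), Guan (2024), Wen et al. (2025) and Guo et al. (2026). Comparing a coefficient with those of artificial regressors recalls Barber and Candès (2015). The one-step correction by a smoothed score follows Stone (1975) and Bickel (1982).

Section 2 states the model, Section 3 the envelope, and Section 4 the procedure. Section 5 treats the weak null, and Section 6 discusses limitations. Proofs are in the supplementary material.

**Notation.** An array is a symmetric matrix whose diagonal is ignored. Write $[n]=\{1,\dots,n\}$ and $X_\pi=(x_{\pi(i)\pi(j)})$. For a tuple $\mathbf i=(i_1,\dots,i_m)$ of distinct units, $X[\mathbf i]$ is the induced array on $m$ units, $\mathbf i(u)=\{i_j:j\in u\}$, and $\operatorname{avg}_{\mathbf i}$ is the average over all such tuples. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, with $0<\alpha<1$. The Fisher information of a law $\nu$ on $\mathbb R$ is $I(\nu)=\sup_\varphi\int(2\varphi'-\varphi^2)\,d\nu$, over smooth compactly supported $\varphi$. If it is finite, then $\nu$ has an absolutely continuous density, and $I(\nu)$ is the second moment of the score $-\nu'/\nu$ (Huber, 1964).

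## 2 Basic setting and model for MRQAP

We observe arrays $A,B_1,\dots,B_p$ on $n\ge4$ units, with $p$ fixed, that satisfy
$$a_{ij}=\vartheta_0+\sum_{k=1}^p\vartheta_kb_{kij}+e_{ij}.\tag{2.1}$$
The *fixed-effects model* replaces $\vartheta_0$ by $\mu_i+\mu_j$, with unknown constants $\mu_i$. We test $\mathrm H_0:c^\top\vartheta=0$ against $c^\top\vartheta>0$ for a given $c\ne0$. A coordinate vector $c$ gives the usual test of a partial coefficient. Until Section 5, the regressors are fixed, or independent of $E=(e_{ij})$ and conditioned upon.

**Assumption 2.1.** $e_{ij}=f(R_i,R_j,\zeta_{ij})$, where $(R_i)$ and $(\zeta_{ij})_{i<j}$ are independent families of i.i.d. random vectors. The function $f$ is measurable and symmetric in its first two arguments, and $\mathbb Ee_{12}^2<\infty$. These ingredients are unknown and do not depend on $n$.

This is the Aldous–Hoover form of a dissociated exchangeable array (Aldous, 1985). It includes the errors $\epsilon(R_i,R_j)+\zeta_{ij}$ of Shi and Ding.

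For an array $D$ with off-diagonal mean $\bar d$, put
$$\bar d_i=\frac1{n-2}\sum_{j\ne i}(d_{ij}-\bar d),\qquad \tilde d_{ij}=d_{ij}-\bar d_i-\bar d_j-\bar d .$$
Then $\sum_i\bar d_i=0$ and $\sum_{j\ne i}\tilde d_{ij}=0$. We index units and dyads by sets $u$ of size $r=1$ and $r=2$, and write $d^\circ_{\{i\}}=\bar d_i$ and $d^\circ_{\{i,j\}}=\tilde d_{ij}$. If $v_u$ is the indicator array of the dyads containing $u$, then $D=\bar d+\sum_ud^\circ_uv_u$. Define
$$\langle D,H\rangle_r=\sum_{|u|=r}d^\circ_uh^\circ_u,\qquad \langle D,H\rangle=\langle D,H\rangle_1+\langle D,H\rangle_2,\qquad \lambda(D)=\max_i\sum_{u\ni i}(d_u^\circ)^2,$$
and let $\|\cdot\|_r$ and $\|\cdot\|$ be the corresponding seminorms.

From now on, we replace $B_k$ by $B_k-\bar b_k$ in model (2.1), and by $\tilde B_k$ in the fixed-effects model. This changes only nuisance parameters. Write $B(h)=\sum_kh_kB_k$.

**Assumption 2.2.** The $B_k$ are linearly independent, and the unit leverage $\lambda_n=\sup\{\lambda(B(h)):\|B(h)\|=1\}$ tends to zero.

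Always $1/n\le\lambda_n\le1$. The regressors may be sparse, non-exchangeable and strongly correlated with one another.

**Example 2.1 (Kernel regressors).** Let $b_{kij}=\beta^{(k)}(S_i,S_j)$ before centering, with i.i.d. $S_i$. Suppose the kernels are square-integrable and linearly independent modulo constants, or modulo additive kernels in the fixed-effects model. Choose a basis of additive kernels and of kernels independent modulo additive ones. Divide the former by $\sqrt n$ and the latter by $n$. The Gram matrix then has a positive definite limit, by the law of large numbers for U-statistics. Uniform integrability gives $\max_in^{-2}\sum_jb_{kij}^2\to0$ in probability, and hence $\lambda_n\to0$ in probability.

## 3 Theory for the power envelope

### 3.1 Two Fisher informations

Let $\mathcal F$ be the bounded $C^2$ functions of finitely many entries of the infinite array $E$, with bounded first and second derivatives. Let $\partial_u$ denote differentiation along $v_u$. Thus $\partial_{\{1\}}$ shifts all dyads of unit 1, and $\partial_{\{1,2\}}$ shifts one dyad. Define the *unit information* $I_1$ and the *dyad information* $I_2$ by
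$$I_r=\sup_{F\in\mathcal F}\mathbb E\{2\partial_{[r]}F(E)-F(E)^2\}.\tag{3.1}$$
A small multiple of $\arctan e_{12}$ shows that $I_r>0$. Suppose $I_r<\infty$. Then $(\mathbb E\partial_uF)^2\le I_r\mathbb EF^2$ for $|u|=r$, and $\mathcal F$ is dense in $L^2(\sigma(E))$. So there is a unique *score* $\psi_u\in L^2(\sigma(E))$ with
$$\mathbb E\,\partial_uF(E)=\mathbb E\{F(E)\psi_u\}\quad(F\in\mathcal F),\qquad \mathbb E\psi_u^2=I_r.\tag{3.2}$$

**Proposition 3.1 (Structure of the scores).** Under Assumption 2.1:

1. $I_2=\mathbb E\,I(e_{12}\mid R_1,R_2)$, the mean Fisher information of the conditional law of $e_{12}$. If it is finite, $\psi_{\{i,j\}}$ is the score of the conditional law of $e_{ij}$ given $(R_i,R_j)$, evaluated at $e_{ij}$.
2. If $I_1<\infty$, then $\psi_{\{i\}}$ is a fixed mean-zero function of $R_i$.
3. If $R_i=(X_i,Y_i)$ and $e_{ij}=X_i+X_j+f_0(Y_i,Y_j,\zeta_{ij})$, then $I_1\le\mathbb E\,I(X_1\mid Y_1)$.

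By part 1, hiding the features loses no dyad information. For the errors $\epsilon(R_i,R_j)+\zeta_{ij}$, we have $I_2=I(\zeta)$ for every $\epsilon$. Part 3 covers the Gaussian additive and multiplicative effects models of Hoff (2005).

### 3.2 Local asymptotic normality

**Assumption 3.1.** For each $r\in\{1,2\}$, either $I_r<\infty$, or $\|B_k\|_r=0$ for all $k$ and $n$.

In the fixed-effects model, this only asks that $I_2<\infty$. Omitting any level at which the arrays vanish, define
$$\Psi(D)=\sum_ud^\circ_u\psi_u,\qquad \mathcal I(D,H)=\sum_rI_r\langle D,H\rangle_r,$$
$$\mathcal J=(\mathcal I(B_k,B_{k'}))_{k,k'\in[p]},\qquad Z_n=\mathcal J^{-1/2}(\Psi(B_k))_{k\in[p]},\qquad \sigma_n^2=c^\top\mathcal J^{-1}c .$$

**Theorem 3.1 (Power envelope).** Under Assumptions 2.1, 2.2 and 3.1, $Z_n\rightsquigarrow\mathcal N(0,\mathrm{Id}_p)$. For bounded $h_n$, under $\mathbb P_\vartheta$,
$$\log\frac{d\mathbb P_{\vartheta+\mathcal J^{-1/2}h_n}}{d\mathbb P_\vartheta}=h_n^\top Z_n-\tfrac12|h_n|^2+o_{\mathbb P}(1).$$
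Consider tests whose size over $\mathrm H_0$, at the true error law, is at most $\alpha+o(1)$. Their power against any alternatives with $c^\top\vartheta=t\sigma_n$, $t>0$, is at most $\Phi(t-z_\alpha)+o(1)$. In the fixed-effects model, all of this remains true if $R_1,\dots,R_n$ are observed.

Likelihood ratios refer to absolutely continuous parts. The tests may use the true error law. By the Hájek–Le Cam theorem (van der Vaart, 1998, Chapter 8), $\mathcal N(0,\mathrm{Id}_p)$ is also the local asymptotic minimax benchmark for $\mathcal J^{1/2}(\hat\vartheta-\vartheta)$.

## 4 MRQAP with relabeled copies of the regressors

### 4.1 Estimating the scores

We learn the scores from the subnetworks on $m$ units, where $4\le m\le n$. For an array $x$ on $m$ units, let $L_1x=x$ and $L_2x=\tilde x$, and put $w_r=L_rv_{[r]}$. Let $\kappa$ be the density of $\xi/m$ modulo $m$, where $\xi$ is standard Cauchy. On the torus $(\mathbb R/m\mathbb Z)^{\binom m2}$, put $K(y)=\prod_{i<j}\kappa(y_{ij})$. Given an array $X$ on $n$ units, define
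$$\hat q_r(y)=\operatorname{avg}_{\mathbf i}K(y-L_rX[\mathbf i]),\qquad \hat s_r=-\frac{w_r\cdot\nabla\hat q_r}{\hat q_r},$$
$$\hat I_r=\frac1n+\int\hat s_r^2\hat q_r,\qquad \hat G_r(x)=\int K(y-L_rx)\hat s_r(y)\,dy.\tag{4.1}$$
For a function $F$ of arrays on $m$ units, put
$$T_r(F;X,D)=\binom nr\operatorname{avg}_{\mathbf i}\ d^\circ_{\mathbf i([r])}F(X[\mathbf i])=\sum_{|u|=r}d^\circ_uF_u(X),$$
where $F_u(X)$ averages $F(X[\mathbf i])$ over the tuples with $\mathbf i([r])=u$. Thus $T_2$ is Mantel's statistic between $\tilde D$ and a transformation of $X$.

### 4.2 The procedure and its finite-sample exactness

**Definition 4.1 (Augmented MRQAP).**

1. Let $\pi_0$ be the identity. Draw independent uniform permutations $\pi_1,\dots,\pi_M$, and put $B_k^{(l)}=(B_k)_{\pi_l}$. Redraw all of them until these $p(M+1)$ arrays are linearly independent; $M$ must be such that this is possible. Let $V$ be their span.
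2. Let $\Pi$ be the projection onto $V$ for $\langle\cdot,\cdot\rangle$. Compute (4.1) from the residual $\hat E=A-\Pi A$.
3. Find the $U\in V$ that solves
$$\sum_r\hat I_r\langle D,U\rangle_r=\sum_rT_r(\hat G_r;\hat E,D)\quad\text{for all }D\in V.$$
Write $\Pi A+U=\sum_{l=0}^MB^{(l)}(\hat\vartheta^{(l)})$, and set $\hat\vartheta=\hat\vartheta^{(0)}$.
4. Report
$$p_{\rm A}=\frac{1+\#\{l\ge1:c^\top\hat\vartheta^{(l)}\ge c^\top\hat\vartheta\}}{M+1}$$
and the interval $c^\top\hat\vartheta\pm\hat t$. Here $\hat t$ is the $\lceil(1-\alpha)(M+1)\rceil$th smallest of $|c^\top\hat\vartheta^{(1)}|,\dots,|c^\top\hat\vartheta^{(M)}|,\infty$.

The usual MRQAP fits one regression per relabeling. Here all relabelings enter a single regression, and the coefficients of the copies imitate the estimation error.

**Theorem 4.1 (Finite-sample exactness).** Assume only that $E_\pi$ has the law of $E$ for every permutation $\pi$ of $[n]$. For every value of the parameters,
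$$\hat\vartheta-\vartheta,\ \hat\vartheta^{(1)},\dots,\hat\vartheta^{(M)}$$
are exchangeable, and their joint law does not depend on the parameters. Hence $\mathbb P(p_{\rm A}\le\alpha)\le\alpha$ under $\mathrm H_0$, and the interval covers $c^\top\vartheta$ with probability at least $1-\alpha$. Both bounds are equalities if $\alpha(M+1)$ is an integer and ties have probability zero.

The theorem also holds for the closed-form version with $U=0$. Its hypothesis and the strong null of Shi and Ding are not nested. Theirs allows the errors to depend on the controls, while ours allows the tested regressor to depend on them.

### 4.3 Asymptotic optimality

Choose $m$ and $M$, using only the design, so that
$$m\to\infty,\quad m^2\log m=o(\log\lambda_n^{-1}),\qquad M\to\infty,\quad M=O(\lambda_n^{-1/20}).\tag{4.2}$$

**Theorem 4.2 (Adaptation).** Under Assumptions 2.1, 2.2 and 3.1 and condition (4.2), the first draw in Step 1 succeeds with probability tending to one. Moreover, for every sequence of parameters,
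$$\mathcal J^{1/2}(\hat\vartheta-\vartheta)=Z_n+o_{\mathbb P}(1),\qquad \hat t/\sigma_n\to z_{\alpha/2}\ \text{ in probability},$$
$$\mathbb P(p_{\rm A}\le\alpha)=\Phi(c^\top\vartheta/\sigma_n-z_\alpha)+o(1).$$

Thus one exact test attains the envelope of Theorem 3.1 at every error law satisfying the assumptions.

**Example 4.1 (The dyadic linear model of Shi and Ding).** Let $p=1$, $b_{ij}=\beta(S_i,S_j)$ and $e_{ij}=\epsilon(R_i,R_j)+\zeta_{ij}$. Assume finite variances, $I(\zeta)<\infty$, and independence of $R$ and $S$. For a kernel, let $\eta_2$ be its variance and $\eta_1$ the variance of its first-order projection. Suppose $\beta$ is not additive, so that $\tau^2=\eta_{2,\beta}-2\eta_{1,\beta}>0$. Since $\|B\|_2^2/\binom n2\to\tau^2$, the fixed-effects version gives
$$n(\hat\vartheta-\vartheta)\rightsquigarrow\mathcal N\Big(0,\frac2{\tau^2I(\zeta)}\Big)$$
for every square-integrable $\epsilon$.

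In comparison, if $\eta_{1,\epsilon}\eta_{1,\beta}>0$, ordinary least squares has error of order $n^{-1/2}$. Its Wald statistic then has the same limit law at $\vartheta=o(n^{-1/2})$ as at zero. Least squares with fixed effects reaches the rate $n^{-1}$, but by Lemma B.1 its variance is larger by the factor $I(\zeta)(\operatorname{Var}\zeta+\eta_{2,\epsilon}-2\eta_{1,\epsilon})$. This factor can be arbitrarily large even for Gaussian $\zeta$.

### 4.4 Adaptation without finite unit information

Take $p=1$ and $\vartheta_0=0$ in (2.1). Let $\mathcal P$ be the class of error laws in Assumption 2.1 with $I_2<\infty$. Call a sequence of tests *adaptive over $\mathcal P$* if two properties hold at each law in $\mathcal P$. Its size is at most $\alpha+o(1)$. For every sequence $\vartheta_n>0$, its power is at least that of the level-$\alpha$ Neyman–Pearson test of $0$ against $\vartheta_n$, minus $o(1)$.

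**Theorem 4.3 (When adaptation is possible).** Under Assumption 2.2, a sequence of tests adaptive over $\mathcal P$ exists if and only if $n\|B\|_1^2=o(\|B\|_2^2)$. In that case, the fixed-effects version of Definition 4.1, tuned by (4.2), is adaptive.

For a kernel regressor, the condition says that $\eta_{1,\beta}=0$. This is the degenerate case excluded by Shi and Ding. For all other designs, no procedure can dispense entirely with the condition on $I_1$.

## 5 MRQAP under the weak null hypothesis

We now allow the errors to depend on the regressors, in which case $p_{\rm A}$ alone carries no guarantee.

**Assumption 5.1.** Model (2.1) holds with $b_{kij}=\beta^{(k)}(S_i,S_j)$ before centering and $e_{ij}=f(R_i,R_j,\zeta_{ij})$. The pairs $(R_i,S_i)$ are i.i.d. and independent of the i.i.d. $\zeta_{ij}$. The errors and regressors have finite fourth moments, the regressors have a nonsingular covariance matrix, and $\mathbb Ee_{12}=\mathbb E(e_{12}b_{k12})=0$.

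Let $\hat\varphi_j(s,t)$ be the empirical characteristic function, over all $j$-tuples of units, of the least-squares residuals (argument $s$) and the regressors (argument $t$). Define
$$\Delta_n=\sum_{j=2}^n2^{-j}\int|\hat\varphi_j(s,t)-\hat\varphi_j(s,0)\hat\varphi_j(0,t)|,$$
with integrals against standard Gaussian measure. Let $p_{\rm W}$ be any p-value, such as that of the studentized MRQAP, and put
$$p_*=\max\{p_{\rm A},\ p_{\rm W}\,\mathbf 1(\Delta_n>n^{-1/4})\}.$$

**Theorem 5.1 (Safeguarded MRQAP).** The p-value $p_*$ is finite-sample valid under the hypothesis of Theorem 4.1. Under Assumption 5.1:

1. If the errors are independent of the regressors, then $\mathbb P(p_*=p_{\rm A})\to1$ uniformly in $\vartheta$. So $p_*$ has the same asymptotic power as $p_{\rm A}$.
2. At every fixed law satisfying $\mathrm H_0$ at which $p_{\rm W}$ is asymptotically valid, so is $p_*$.

The guarantee in part 2 is pointwise, as is that of Shi and Ding. The next result shows that this is unavoidable.

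**Proposition 5.1.** Under Assumption 5.1, let $p=1$ and let $R$ and $S$ be independent. Suppose that $\mathbb E(e_{12}\mid R_1)$ and $\mathbb E(b_{12}\mid S_1)$ are not constant. If $\vartheta_n=o(n^{-1/2})$, then changing only the coupling of $R$ and $S$ makes $\operatorname{Cov}(a_{12},b_{12})=0$ and moves the law of the data by $o(1)$ in total variation.

A test that is uniformly valid under zero correlation therefore has only trivial power at these alternatives.

**Table 1.** Guarantees of the three tests, each under the conditions of the corresponding theorem.

| Is the property guaranteed? | Studentized MRQAP | $p_{\rm A}$ | $p_*$ |
|---|---|---|---|
| Finite-sample validity with exchangeable errors and correlated regressors | NO | YES | **YES** |
| Attaining the power envelope | NO | YES | **YES** |
| Pointwise asymptotic validity under the weak null | YES | NO | **YES** |

## 6 Discussion

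Under the conditions of Theorem 4.2, neither finite-sample exactness nor ignorance of the latent structure costs any asymptotic power.

The result has three limitations. First, the score estimator is designed to cover all error laws and is not practical as it stands. It averages over about $n^m$ tuples, and (4.2) is only a crude sufficient condition. We report no numerical evidence. The proof of Theorem 4.1 allows any other score estimator that commutes with relabeling and ignores the intercept or fixed effects. Second, optimality is proved at each fixed error law, without a uniform rate. Third, finite dyad information requires continuous outcomes, so binary networks need a separate theory.

## References

Aldous, D. J. (1985). Exchangeability and related topics. *Lecture Notes in Mathematics* 1117.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

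Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Chung, F., Graham, R. and Wilson, R. (1989). Quasi-random graphs. *Combinatorica* 9.

Dekker, D., Krackhardt, D. and Snijders, T. (2007). Sensitivity of MRQAP tests to collinearity and autocorrelation conditions. *Psychometrika* 72.

Dekker, D. and Krause, R. W. (2026). Permutation tests for Poisson network regression. arXiv:2611.34219.

Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. *J. Econometrics* 237.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* 52.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Hájek, J. (1962). Asymptotically most powerful rank-order tests. *Ann. Math. Statist.* 33.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

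Hoff, P. D. (2005). Bilinear mixed-effects models for dyadic data. *J. Amer. Statist. Assoc.* 100.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Hubert, L. and Schultz, J. (1976). Quadratic assignment as a general data analysis strategy. *Br. J. Math. Stat. Psychol.* 29.

Krackhardt, D. (1988). Predicting with networks. *Social Networks* 10.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Research* 27.

Marrs, F., Fosdick, B. and McCormick, T. (2023). Regression of exchangeable relational arrays. *Biometrika* 110.

Shi, L. and Ding, P. (2024). Asymptotic theory of the quadratic assignment procedure for dyadic data analysis. arXiv:2411.00947.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

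van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. *Ann. Statist.* 53.

# Supplementary material

Section A proves Proposition 3.1, Section B develops the lemmas, and Section C proves the main results. The letter $C$ denotes a constant, and $\Lambda$ denotes a constant of the form $\exp(Cm^2\log m)$. Both may change from line to line.

## A Structure of the scores

**Step I. Upper bounds.** Condition on all the $R_i$ and all dyads except $e_{12}$. The conditional law of $e_{12}$ depends only on $(R_1,R_2)$. So the conditional mean of $2\partial_{[2]}F-F^2$ is at most $I(e_{12}\mid R_1,R_2)$, and $I_2\le\mathbb EI(e_{12}\mid R_1,R_2)$. Conditioning on all variables except $X_1$ proves part 3 in the same way.

**Step II. Locality.** Let $I_r<\infty$ and $|u|=r$. By uniqueness in (3.2), the scores commute with finite relabelings. Given $\delta>0$, choose $F\in\mathcal F$ within $L^2$ distance $\delta$ of $\psi_{[r]}$. Then $F(E[\mathbf i])$ is within $\delta$ of $\psi_u$ for every tuple with $\mathbf i([r])=u$. This has two consequences.

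First, for each $j\notin u$, the score $\psi_u$ is a function of the dyads that avoid $j$.

Second, take tuples with the same first $r$ entries and otherwise disjoint. The variables $F(E[\mathbf i])$ are conditionally i.i.d. given $R_i$ if $u=\{i\}$, and given $(R_i,R_j,\zeta_{ij})$ if $u=\{i,j\}$. Averaging them and letting $\delta\to0$ shows that $\psi_u$ is a function of these conditioning variables. Taking $F=1$ in (3.2) completes part 2.

**Step III. A four-cycle argument.** We use the four-cycle criterion familiar from quasi-random graphs (Chung et al., 1989). Let $I_2<\infty$, let $\varphi$ be smooth and compactly supported, and put
$$W_{ij}=\varphi'(e_{ij})-\varphi(e_{ij})\psi_{\{i,j\}}.$$
Apply (3.2) to $\varphi(e_{12})F$, with $F$ free of $e_{12}$. It shows that $W_{12}$ has mean zero given all dyads other than $e_{12}$. By Step II, $W_{23}W_{34}W_{41}$ is a function of those dyads. The product of all four variables is integrable, by the Cauchy–Schwarz inequality and the independence of disjoint dyads. With $g(R_i,R_j)=\mathbb E(W_{ij}\mid R_i,R_j)$, conditional independence gives
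$$0=\mathbb E(W_{12}W_{23}W_{34}W_{41})=\mathbb E\{g(R_1,R_2)g(R_2,R_3)g(R_3,R_4)g(R_4,R_1)\}.$$
The right side is the sum of the fourth powers of the eigenvalues of the symmetric Hilbert–Schmidt kernel $g$. Hence $g=0$, and
$$\mathbb E(2\varphi'-\varphi^2\mid R_1,R_2)=\mathbb E(2\varphi\psi_{[2]}-\varphi^2\mid R_1,R_2)\le\mathbb E(\psi_{[2]}^2\mid R_1,R_2).$$
Take the supremum over a countable dense family of $\varphi$, and then expectations. This gives $\mathbb EI(e_{12}\mid R_1,R_2)\le I_2$.

Finally, the conditional score $s$ satisfies $\mathbb E\partial_{[2]}F=\mathbb E(Fs)$, so $\psi_{[2]}=\mathbb E(s\mid E)$. Both have second moment $I_2$, so they are equal. ∎

## B Lemmas

Assumption 2.1 is in force throughout this section. The first lemma is a form of Mantel's variance formula.

**Lemma B.1.** If the law of $(z_u)_{|u|=r}$ is invariant under relabeling, then
$$\mathbb E\Big(\sum_{|u|=r}d_u^\circ z_u\Big)^2\le4\|D\|_r^2\,\mathbb Ez_{[r]}^2 .$$
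In particular, $\mathbb E\langle D,H_\pi\rangle_r^2\le4\|D\|_r^2\|H\|_r^2/n$ for uniform $\pi$.

*Proof.* Expand the square and use the zero margins of $d^\circ$. The left side equals $\|D\|_1^2\,\mathbb E(z_1^2-z_1z_2)$ for $r=1$, and $\|D\|_2^2\,\mathbb E(z_{12}^2-2z_{12}z_{13}+z_{12}z_{34})$ for $r=2$. For the last claim, take $z_u=h^\circ_{\pi(u)}$. ∎

Call a sequence of arrays $D$ *admissible* if $\bar d=0$, $\|D\|=O(1)$, $\lambda(D)\to0$, and $\|D\|_r=0$ whenever $I_r=\infty$.

**Lemma B.2 (Central limit theorem).** If $D$ is admissible and $\mathcal I(D,D)\to\sigma^2$, then $\Psi(D)\rightsquigarrow\mathcal N(0,\sigma^2)$.

*Proof.* Pass to a subsequence along which both $\|D\|_r$ converge. By Proposition 3.1, the unit part is a weighted sum of i.i.d. functions of the $R_i$, with uniformly small weights. Lindeberg's theorem applies to it.

Given the $R_i$, the dyad part is a sum of independent centered variables. Its conditional variance is $\sum_{i<j}\tilde d_{ij}^2I(e_{ij}\mid R_i,R_j)$. If the informations are truncated at a fixed level, this sum has variance $O(\lambda(D))$. It therefore equals $I_2\|D\|_2^2+o_{\mathbb P}(1)$. The conditional Lindeberg sum has expectation tending to zero, because $\max|\tilde d_{ij}|\to0$. So the conditional characteristic function of the dyad part converges in probability to a fixed Gaussian one. The two parts are thus asymptotically independent and normal. ∎

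The Cauchy density gives $(Cm^3)^{-1}\le\kappa\le Cm$, $|\kappa'|\le m\kappa$ and $|\kappa''|\le2m^2\kappa$. Hence $K$, $1/K$, the first two derivatives of $K$, and the volume of the torus are all bounded by $\Lambda$. Write $E^{(m)}=E[(1,\dots,m)]$, and define the population versions of (4.1):
$$q_r(y)=\mathbb EK(y-L_rE^{(m)}),\qquad s_r=-\frac{w_r\cdot\nabla q_r}{q_r},$$
$$I_{r,m}=\int s_r^2q_r,\qquad G_r(x)=\int K(y-L_rx)s_r(y)\,dy.$$

**Lemma B.3 (Smoothed scores).** We have $\mathbb E\partial_{[r]}G_r(E^{(m)})=I_{r,m}$, and $I_{r,m}\to I_r\in(0,\infty]$ as $m\to\infty$. If $I_r<\infty$, then
$$\mathbb E\Big\{T_r(G_r;E,D)-\sum_{|u|=r}d^\circ_u\psi_u\Big\}^2\le4\|D\|_r^2(I_r-I_{r,m}).$$

*Proof.* Let $Y=L_rE^{(m)}+\Xi/m$, where $\Xi$ is independent of $E$ and has i.i.d. standard Cauchy entries. Modulo $m$, it has density $q_r$, and $G_r(E^{(m)})=\mathbb E\{s_r(Y)\mid E\}$. For periodic $C^1$ functions $\varphi$, integration by parts gives
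$$\mathbb E\{w_r\cdot\nabla\varphi(Y)\}=\mathbb E\{\varphi(Y)s_r(Y)\}.\tag{B.1}$$
Taking $\varphi=s_r$ proves the first claim. Jensen's inequality gives $\mathbb EG_r^2\le I_{r,m}$, so $I_{r,m}\le I_r$ by (3.1).

For the lower bound, let $E^*=E$ if $r=1$. If $r=2$, let
$$e^*_{ij}=e_{ij}-\mathbb E(e_{ij}\mid R_i)-\mathbb E(e_{ij}\mid R_j)+\mathbb Ee_{12}.$$
Each fixed entry of $Y$ converges in probability to that of $E^*$, and each fixed entry of $w_r$ converges to that of $v_{[r]}$. The arrays $E^*$ and $E$ have the same $I_r$. For $r=2$, this follows from Proposition 3.1, because the conditional laws are translates of each other.

Let $F\in\mathcal F$ have compact support in its arguments. For large $m$, let $\varphi$ be its periodic extension. By (B.1) and bounded convergence,
$$I_{r,m}\ge\mathbb E\{2w_r\cdot\nabla\varphi(Y)-\varphi(Y)^2\}\to\mathbb E\{2\partial_{[r]}F(E^*)-F(E^*)^2\}.$$
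A smooth cutoff shows that such $F$ suffice in (3.1). Hence $I_{r,m}\to I_r$.

Finally, (3.2) gives $\mathbb E(G_r-\psi_{[r]})^2=\mathbb EG_r^2-2I_{r,m}+I_r\le I_r-I_{r,m}$. Apply Jensen's inequality and Lemma B.1 to $z_u=(G_r)_u(E)-\psi_u$. ∎

In the next two lemmas, $\|D\|\le1$, $\max\{\lambda(D),1/n\}\le\lambda\le1$ and $\rho\ge1$. Suprema run over the arrays $H$ with $\|H\|\le\rho$ in a fixed space of arrays with $\bar h=0$, of dimension at most $N$.

**Lemma B.4 (Uniform linearity).** Suppose that $F=F\circ L_r$ and that the first and second derivatives of $F$ are bounded by $\Lambda$. Put
$$\operatorname{Rem}(F,H)=T_r(F;E+H,D)-T_r(F;E,D)-\mathbb E\{\partial_{[r]}F(E^{(m)})\}\langle D,H\rangle_r.$$
Then $\mathbb E\sup_H|\operatorname{Rem}(F,H)|\le\Lambda\sqrt N\rho^2\lambda^{1/4}$.

*Proof.* We have $H[\mathbf i]=\sum_{u\subset[m]}h^\circ_{\mathbf i(u)}v_u$, and
$$\operatorname{avg}_{\mathbf i}(h^\circ_{\mathbf i(u)})^2=\|H\|_{|u|}^2\Big/\binom n{|u|}.\tag{B.2}$$

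**Step I. Removing the other level.** If $r=2$, the terms with $|u|=1$ are annihilated by $L_2$. If $r=1$, deleting the terms with $|u|=2$ changes $T_1$ by at most $\Lambda n\cdot n^{-1/2}\rho\binom n2^{-1/2}\le\Lambda\rho n^{-1/2}$, by Cauchy–Schwarz and (B.2).

**Step II. Taylor expansion.** Expand $F$ in the terms with $|u|=r$. Since $|d^\circ_u|\le\sqrt\lambda$, (B.2) bounds the total second-order remainder by $\Lambda\sqrt\lambda\rho^2$. The linear term is a sum, over $u\subset[m]$ with $|u|=r$, of
$$U_u(H)=\binom nr\operatorname{avg}_{\mathbf i}\ d^\circ_{\mathbf i([r])}h^\circ_{\mathbf i(u)}\,\partial_uF(E[\mathbf i])=:\sum_{\mathbf i}\omega_{\mathbf i}\,\partial_uF(E[\mathbf i]).$$

**Step III. Means.** The zero margins give $\mathbb EU_u(H)=c_u\langle D,H\rangle_r\,\mathbb E\partial_uF(E^{(m)})$. Here $c_{[r]}=1$, and every other $c_u$ is one of $-1/(n-1)$, $-1/(n-2)$ and $2/\{(n-2)(n-3)\}$.

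**Step IV. Variances.** By Cauchy–Schwarz, $\sum_{\mathbf i}|\omega_{\mathbf i}|\le\|H\|$. Given the first $r$ entries of a random tuple, any other unit belongs to it with probability at most $m/n$. So for every unit $j$,
$$\sum_{\mathbf i\ni j}|\omega_{\mathbf i}|\le\|H\|(\lambda+m/n)^{1/2}.$$
Disjoint tuples are independent, and therefore $\operatorname{Var}U_u(H)\le\Lambda\sqrt\lambda\,\|H\|^2$. Since $U_u$ is linear in $H$, summing over an orthonormal basis gives $\mathbb E\sup_H|U_u-\mathbb EU_u|^2\le\Lambda N\rho^2\sqrt\lambda$. Adding the bounds proves the lemma. ∎

**Lemma B.5 (Estimated scores).** Compute (4.1) from $X=E+H$. Then $\mathbb E\sup_H|\hat I_r-I_{r,m}|\le\Lambda\rho n^{-1/2}$, and
$$\mathbb E\sup_H\big|T_r(\hat G_r;E+H,D)-T_r(G_r;E,D)-\hat I_r\langle D,H\rangle_r\big|\le\Lambda\sqrt N\rho^2\lambda^{1/4}.$$

*Proof.* Fix $y$. At $H=0$, the variables $\hat q_r(y)$ and $w_r\cdot\nabla\hat q_r(y)$ are unbiased. Their variances are at most $\Lambda/n$, because two random tuples overlap with probability at most $m^2/n$. By (B.2), adding $H$ changes them by at most $\Lambda\rho n^{-1/2}$. Since $\hat q_r,q_r\ge1/\Lambda$,
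$$\mathbb E\sup_H\{|\hat q_r(y)-q_r(y)|+|\hat s_r(y)-s_r(y)|\}^2\le\Lambda\rho^2/n.\tag{B.3}$$
Integration over $y$ gives the first claim.

Put $K_y(x)=K(y-L_rx)$. Linearity of $T_r$ in $F$ and Lemma B.3 give
$$\begin{aligned}&T_r(\hat G_r;E+H,D)-T_r(G_r;E,D)-I_{r,m}\langle D,H\rangle_r=\int\operatorname{Rem}(K_y,H)\,\hat s_r(y)\,dy\\&\qquad+\int\big[T_r(K_y;E,D)+\mathbb E\{\partial_{[r]}K_y(E^{(m)})\}\langle D,H\rangle_r\big]\{\hat s_r(y)-s_r(y)\}\,dy.\end{aligned}$$
As $|\hat s_r|\le\Lambda$ always, Lemma B.4 bounds the first integral. By Lemma B.1, (B.3) and Cauchy–Schwarz, the expected supremum of the second is at most $\Lambda\rho^2n^{-1/2}$. Replacing $I_{r,m}$ by $\hat I_r$ costs at most the same amount. ∎

**Lemma B.6 (Likelihood ratio).** Let $D$ be admissible and $\sigma^2=\mathcal I(D,D)$. Let $P_t$ be the law of $E+tD$. Under $P_0$,
$$\log(dP_1/dP_0)=\Psi(D)-\sigma^2/2+o_{\mathbb P}(1).$$
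If $\|D\|_1=0$, the same holds for the joint laws of $(E+tD,R_1,\dots,R_n)$.

*Proof.* Let $m\to\infty$ so slowly that $\Lambda\max\{\lambda(D),1/n\}^{1/4}\to0$. Put $T(X)=\sum_rT_r(G_r;X,D)$. By Lemmas B.3 and B.4,
$$\delta_n:=\sup_{0\le t\le1}\mathbb E|T(E+tD)-\Psi(D)-t\sigma^2|\to0 .$$
Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$. For $F\in\mathcal F$ depending only on dyads in $[n]$, with $|F|\le1$, put
$$F_t(X)=F(X)\chi(T(X))\exp\{-tT(X)+t^2\sigma^2/2\}.$$
The function $X\mapsto F_t(X+tD)$ lies in $\mathcal F$, and $D=\sum_ud_u^\circ v_u$. Hence (3.2) gives
$$\frac d{dt}\mathbb EF_t(E+tD)=\mathbb E\big[F_t(E+tD)\{\Psi(D)-T(E+tD)+t\sigma^2\}\big].$$
For $0\le t\le1$, the right side is at most $C_\chi\delta_n$ in absolute value, where $C_\chi$ does not depend on $F$ or $n$. Integrate over $t$ and take the supremum over $F$. The signed measure
$$\chi(T)\{e^{-T+\sigma^2/2}dP_1-dP_0\}$$
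then has total variation at most $C_\chi\delta_n$. So does its absolutely continuous part, that is,
$$\int\chi(T)\,\big|e^{-T+\sigma^2/2}\,dP_1/dP_0-1\big|\,dP_0\to0 .$$
The expansion follows because $T(E)=\Psi(D)+o_{\mathbb P}(1)$ is tight and $\chi$ is arbitrary.

By Proposition 3.1, identity (3.2) for dyads holds conditionally on the $R_i$. So when $\|D\|_1=0$, the same argument applies with $F$ also depending on $R_1,\dots,R_n$. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 3.1

On the span of the $B_k$, the form $\mathcal I(D,D)$ lies between two positive constant multiples of $\|D\|^2$. Thus $D=B(\mathcal J^{-1/2}h_n)$ is admissible, with $\mathcal I(D,D)=|h_n|^2$ and $\Psi(D)=h_n^\top Z_n$. Lemmas B.2 and B.6 give the limit of $Z_n$ and the expansion, including the version with observed features.

If $c^\top\vartheta=t\sigma_n$, then $\vartheta-t\mathcal J^{-1}c/\sigma_n$ satisfies $\mathrm H_0$. The two points differ by $\mathcal J^{-1/2}h_n$ with $|h_n|=t$. Their log likelihood ratio therefore converges to $\mathcal N(-t^2/2,t^2)$ under the null point. The Neyman–Pearson lemma and Le Cam's third lemma bound the power by $\Phi(t-z_\alpha)+o(1)$. ∎

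### C.2 Proof of Theorem 4.1

We have $\Pi A=B(\vartheta)+\Pi E$. So $\hat E$ equals $E-\Pi E$ plus the intercept or the fixed effects. A constant translates $\hat q_1$ and $\hat G_1$ along with the data, and $L_2$ annihilates it. In the fixed-effects model, only $r=2$ contributes, and $L_2$ annihilates $(\mu_i+\mu_j)$. In both cases, $U$ can be computed from $E-\Pi E$.

Put $\xi_0=\hat\vartheta-\vartheta$ and $\xi_l=\hat\vartheta^{(l)}$ for $l\ge1$. Then
$$Q:=\Pi E+U=\sum_{l=0}^MB^{(l)}(\xi_l).\tag{C.1}$$
So $(\xi_l)$ is a function of $(E;B^{(0)},\dots,B^{(M)})$ alone. This function is unchanged by a common relabeling of all its arguments. Reordering the copies leaves $V$ and $Q$ unchanged, and reorders the $\xi_l$. The event of linear independence is invariant under both operations.

Relabel all arguments by an independent uniform permutation $\tau$. Before conditioning on linear independence, $\tau,\pi_1\tau,\dots,\pi_M\tau$ are i.i.d. uniform, and $E_\tau$ is independent of them. Hence the $\xi_l$ are exchangeable given linear independence. The remaining claims follow from the ranks of $c^\top\xi_0$ among the $c^\top\xi_l$, and of $|c^\top\xi_0|$ among their absolute values. ∎

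### C.3 Proof of Theorem 4.2

A linear change of the regressors multiplies $\mathcal J^{1/2}\xi_l$ and $Z_n$ by a common orthogonal matrix. We may therefore take the $B_k$ orthonormal for $\langle\cdot,\cdot\rangle$. Put $N=p(M+1)$. By (4.2), $\Lambda=\lambda_n^{-o(1)}$, and
$$\Lambda N^{7/2}\lambda_n^{1/4}\to0.\tag{C.2}$$

**Step I. The copies are nearly orthogonal.** Consider the Gram matrix of the $B_k^{(l)}$ for $\langle\cdot,\cdot\rangle_r$. By Lemma B.1, its off-diagonal blocks have total Frobenius norm $O_{\mathbb P}(N/\sqrt n)=o_{\mathbb P}(1)$. Thus the first draw succeeds with probability tending to one, and we may ignore the conditioning. Lemma B.1 also gives $\mathbb E\langle B_k^{(l)},E\rangle^2\le C$. Hence $\|\Pi E\|^2=O_{\mathbb P}(N)$, and $\|\Pi E\|\le N$ with probability tending to one.

**Step II. Expansion of the coefficients.** Condition on the permutations. Apply Lemma B.5 with $\rho=N$ and $H=-\Pi E$ to each $D=B_k^{(l)}$. By the definition of $U$ and (C.1),
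$$\sum_r\hat I_r\langle B_k^{(l)},Q\rangle_r=\Psi_{lk}+\varepsilon_{lk},\qquad \Psi_{lk}:=\sum_rT_r(G_r;E,B_k^{(l)}).$$
Here $\sum_{l,k}|\varepsilon_{lk}|=O_{\mathbb P}(\Lambda N^{7/2}\lambda_n^{1/4})=o_{\mathbb P}(1)$.

This is a linear system for $(\xi_l)$. Let $\mathcal J_m$ be $\mathcal J$ with $I_{r,m}$ in place of $I_r$. By Step I and Lemma B.5, the matrix of the system differs from $\operatorname{diag}(\mathcal J_m,\dots,\mathcal J_m)$ by $O_{\mathbb P}(\Lambda N/\sqrt n)$ in operator norm. By Lemma B.3, $\mathcal J_m-\mathcal J\to0$, and the eigenvalues of $\mathcal J$ are bounded away from zero and infinity. The vector $(\Psi_{lk})$ has norm $O_{\mathbb P}(\sqrt N)$. With (C.2), these facts give
$$\xi_l=\mathcal J_m^{-1}(\Psi_{lk})_k+o_{\mathbb P}(1).$$
Lemma B.3 now shows that, for each fixed $l$,
$$\mathcal J^{1/2}\xi_l=\mathcal J^{-1/2}(\Psi(B_k^{(l)}))_k+o_{\mathbb P}(1).$$
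The case $l=0$ is the first claim.

**Step III. The permutation distribution.** For fixed vectors $t_0,t_1,t_2$, the array $D=\sum_{l=0}^2B^{(l)}(\mathcal J^{-1/2}t_l)$ is admissible. By Step I, $\mathcal I(D,D)\to\sum_l|t_l|^2$ in probability. Apply Lemma B.2 conditionally on the permutations. It shows that $\mathcal J^{1/2}\xi_l$, $l=0,1,2$, are asymptotically independent standard normal vectors.

We finish with the argument of Hoeffding (1952). By exchangeability and $M\to\infty$, the average
$$M^{-1}\sum_{l=1}^M\mathbf 1(c^\top\xi_l\le x\sigma_n)$$
has mean tending to $\Phi(x)$ and variance tending to zero. After division by $\sigma_n$, the critical value of the test therefore converges in probability to $z_\alpha$, and $\hat t$ converges to $z_{\alpha/2}$. The power formula follows from $c^\top\hat\vartheta=c^\top\vartheta+c^\top\xi_0$, since the law of $(\xi_l)$ is free of the parameters. ∎

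### C.4 Proof of Theorem 4.3

Write $|B|^2=\sum_{i<j}b_{ij}^2=(n-2)\|B\|_1^2+\|B\|_2^2$. We use the standard Hellinger bound: shifting independent variables with laws $\nu_j$ by $d_j$ changes their joint law in total variation by at most
$$\tfrac12\Big\{\sum_jd_j^2I(\nu_j)\Big\}^{1/2}.\tag{C.3}$$

**Step I. Sufficiency.** The condition gives $\|B\|_2/\|B\|\to1$, so $\tilde B$ satisfies Assumption 2.2. By Theorems 4.1 and 4.2, the fixed-effects test is valid and has power $\Phi(\vartheta_n\sqrt{I_2}\,\|B\|_2-z_\alpha)+o(1)$. By passing to subsequences, it suffices to treat bounded $\vartheta_n\|B\|_2$. Then $|\vartheta_n(B-\tilde B)|\to0$. Applying (C.3) given the $R_i$ shows that the laws of $E+\vartheta_nB$ and $E+\vartheta_n\tilde B$ are $o(1)$ apart. Lemmas B.2 and B.6 then give the same limit for the Neyman–Pearson power.

**Step II. A family of error laws.** If the condition fails, work along a subsequence with $\|B\|_2/|B|\to\varsigma<1$. Let $\nu$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, so that $I(\nu)<\infty$. Put $\vartheta_n=1/(\sqrt{I(\nu)}\,|B|)$. Assumption 2.2 gives $\max_{i,j}|\vartheta_nb_{ij}|\to0$.

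Let $R_i$ be uniform on $[0,1]$, with binary digits $R_{i1},R_{i2},\dots$, and let $R_i|k$ be the word formed by the first $k$ digits. For a family $\gamma=(\gamma_x)$ in $[-1,1]$ indexed by finite binary words, put
$$g_\gamma(R_i)=\sum_{k\ge1}e^{-\sqrt k}\gamma_{R_i|k},$$
$$e_{ij}=g_\gamma(R_i)+g_\gamma(R_j)+\zeta_{ij}+20(3\ell_{ij}+R_{i\ell_{ij}}+R_{j\ell_{ij}}).$$
Here $\zeta_{ij}\sim\nu$ and $\mathbb P(\ell_{ij}=k)\propto k^{-4}$ for $k\ge1$, all independently. Assumption 2.1 holds, and $|g_\gamma|\le2$. Given the features, $e_{ij}$ is a mixture of translates of $\nu$ with disjoint supports. So $I_2=I(\nu)$.

**Step III. The power when $\gamma$ is known.** For large $n$, rounding $a_{ij}/20$ reveals $\ell_{ij}$ and $R_{i\ell_{ij}}+R_{j\ell_{ij}}$. The digit $R_{ik}$ is revealed if some $j$ has $\ell_{ij}=k$ and $R_{jk}=R_{ik}$. This fails with probability at most $\exp\{-(n-1)/(Ck^4)\}$. With probability tending to one, all digits with $k\le(\log n)^3$ are therefore known for all units.

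Knowing $\gamma$, we can then recover $\vartheta B+(\zeta_{ij})$ up to errors that depend only on the $R_i$ and are at most $n^{-2}$ each. By (C.3), these errors are negligible. What remains is a regression with i.i.d. errors and vanishing leverage, whose envelope at $\vartheta_n$ tends to $\Phi(1-z_\alpha)$ (Hájek, 1962). An adaptive test must thus have power at least $\Phi(1-z_\alpha)-o(1)$ for every $\gamma$.

**Step IV. The power when $\gamma$ is unknown.** Draw the $\gamma_x$ independently from $\nu$, and put $k=\lceil3\log_2n\rceil$. With probability at least $1-1/n$, the words $R_i|k$ are distinct. Condition on the features, the dyad variables, and all $\gamma_x$ except the $n$ variables $\gamma_{R_i|k}$. Adding $\vartheta_n(B-\tilde B)$ amounts to shifting these variables by $e^{\sqrt k}\vartheta_n\bar b_i$. By (C.3), this changes their law by at most $e^{\sqrt k}/\sqrt{n-2}\to0$.

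So any test has the same average power, up to $o(1)$, against $\vartheta_nB$ as against $\vartheta_n\tilde B$. For each $\gamma$, Lemmas B.2 and B.6 bound the latter power of an asymptotically level-$\alpha$ test by $\Phi(\varsigma-z_\alpha)+o(1)$. Averaging over $\gamma$ and using Fatou's lemma contradicts Step III. ∎

### C.5 Proof of Theorem 5.1

Finite-sample validity follows from $p_*\ge p_{\rm A}$.

Let $\Delta$ be the population version of $\Delta_n$, computed from the true errors and summed over all $j\ge2$. It vanishes exactly when the error array is independent of the regressor arrays. Centering the regressors affects neither $\Delta$ nor $\Delta_n$.

With the true errors, the empirical characteristic function for $j$-tuples has root mean squared error at most $j/\sqrt n$, because disjoint tuples are independent. The same overlap count and the moment conditions make the least-squares coefficients $\sqrt n$-consistent. So the average absolute difference between residuals and errors is $O_{\mathbb P}(n^{-1/2})$. Using residuals changes $\hat\varphi_j(s,t)$ by at most this average times the sum of the absolute entries of $s$. Summing with the weights $2^{-j}$ gives
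$$\Delta_n=\Delta+O_{\mathbb P}(n^{-1/2}).$$
The residuals do not depend on $\vartheta$, so this holds uniformly in $\vartheta$.

If $\Delta=0$, then $p_*=p_{\rm A}$ with probability tending to one, and Theorem 4.1 applies given the regressors. If $\Delta>0$, then $p_*\ge p_{\rm W}$ with probability tending to one. Both parts follow. ∎

### C.6 Proof of Proposition 5.1

Choose bounded mean-zero functions $g_1$ and $g_2$ such that $c_1=\mathbb E\{g_1(R_1)e_{12}\}$ and $c_2=\mathbb E\{g_2(S_1)b_{12}\}$ are nonzero. For small $t$, multiply the law of $(R,S)$ by $1+tg_1(R)g_2(S)$. The marginal laws do not change, and
$$\operatorname{Cov}_t(a_{12},b_{12})=\vartheta_n\operatorname{Var}(b_{12})+2c_1c_2t+c_3t^2$$
for a constant $c_3$. This vanishes at some $t_n=O(\vartheta_n)$. The chi-squared divergence between the two laws of the data is at most $(1+Ct_n^2)^n-1$, which tends to zero. ∎
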